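# Distributed Gradient-Free Mirror Descent with Cuts: A Network Term of Order $T^{-3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents that minimize an average of Lipschitz convex functions over a compact convex set $X\subset\mathbb R^n$. In each round, every agent obtains two function values and communicates once over a time-varying directed network with mixing time $\tau$. Yu, Ho and Yuan proved an $O(1/\sqrt T)$ rate whose constant grows with $n$, $N$ and $\tau$. Later methods confine the network to an additive term $\tau/T$, which is optimal on Euclidean balls. We show that the geometry of $X$ can reduce this term. Up to logarithms, our method has network term $\min\{D\tau/T,\,w(X)(\tau/T)^{3/2}\}$, where $D$ is the diameter and $w(X)$ the Gaussian width. On the simplex its error is $\tilde O(T^{-1/2}+(\tau/T)^{3/2})$ whenever $\tau=\tilde O(N^2)$. A lower bound for all randomized algorithms shows that the exponent $3/2$ is optimal. For fixed $N$, we also determine the minimax rate in $T$ and $\tau$ on high-dimensional $\ell_p$ balls with $2/\sqrt3\le p<2$.

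## I. Introduction

Subgradient and dual averaging methods are the classical tools for minimizing a sum of convex functions over a network [2], [3]. Yu, Ho and Yuan [1] considered agents that can only evaluate their functions. Their objectives are $L$-Lipschitz in the Euclidean norm, and a mirror map adapts their algorithm to a domain such as the simplex. Their main result [1, Theorems 2 and 3] bounds the error by a smoothing bias plus $C_1/\sqrt T$. Even with the best stepsize, this term is at least of order $nLD\sqrt{N\tau/T}$, up to a logarithm.

Both the dimension and the network can be handled better. For one agent, two-point methods attain $LD\sqrt{n/T}$ in general and $\tilde O(L/\sqrt T)$ on the simplex [4]–[6]. Lower bounds for exact function values appear in [7], [8]. With subgradients, the number of communication rounds needed for accuracy $\epsilon$ is proportional to $LD/\epsilon$, both on fixed networks [9], [10] and on time-varying ones [11]. Stochastic and gradient-free variants are given in [12]–[14]. The matching communication lower bounds are proved on Euclidean balls.

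Smaller domains are known to help a single agent. On the $\ell_1$ ball, $\tilde O(L/\epsilon)$ subgradients suffice [15]–[17], for instance by using the Steiner point of [18]. Averaging each of these subgradients over the network again costs $\tilde O(\tau L/\epsilon)$ rounds. Thus both lines of work lead to a network term $\tau/T$ on the simplex. Can the two gains be combined when only function values are available? We show that they can. Our contributions are as follows.

**(i)** On every compact convex domain we obtain the error
$$\tilde O\Big(LD\sqrt{n/T}+L\min\big\{D\tau/T,\ w(X)(\tau/T)^{3/2}\big\}\Big).$$

**(ii)** On the unit $\ell_p$ ball with $1\le p<2$, and on the simplex with $p=1$, we obtain
$$\tilde O\big(LT^{-\nu}+L(\tau/T)^{1+\nu}\big),\qquad \nu=1/p-1/2,$$
provided that $\tau=\tilde O(N^2)$ or $p\ge2/\sqrt3$. The dimension enters only through logarithms. The first condition follows from the network assumption of [1] when its two constants are fixed.

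**(iii)** In high dimension, we prove a lower bound of order $L(NT)^{-\nu}+L(\tau/T)^{1+\nu}$ for all randomized algorithms, even with unlimited messages.

The method has two levels. The inner level is a form of communication sliding [9], built from the estimator of [5] and Peaceman–Rachford reflections [19]. The outer level cuts the joint space of decisions and consensus multipliers, and ends with an accuracy certificate in the sense of [20]. Its central ingredient is a cutting-plane center that combines the Wills functional [21], [22] with strongly convex regularizers.

If exact local proximal maps were available, the exponent $3/2$ would also follow by applying a smooth method with rate $k^{-3}$ to the average of the Moreau envelopes; see [17] for smooth problems in this geometry. Here every function value is charged, and $T$ may be too small to compute even one gradient.

**Notation:** The Euclidean norm is $|\cdot|$, the unit $\ell_p$ ball is $B_p^n$, and $\Pi_X$ is the Euclidean projection. The Gaussian width is $w(A)=\mathbb E\max_{x\in A}\langle Z,x\rangle$ with $Z\sim\mathcal N(0,I_n)$. For $y,y'\in(\mathbb R^n)^N$, put $\bar y=\frac1N\sum_iy_i$ and $\langle y,y'\rangle_N=\frac1N\sum_i\langle y_i,y_i'\rangle$, with norm $|\cdot|_N$. A vector $v\in\mathbb R^n$ is identified with $(v,\dots,v)$. The letters $c,C$ denote positive universal constants, and $\tilde O$ hides powers of $\ln(2nNT)$.

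## II. Problem Setting

Let $N\ge2$, and let $X$ be compact and convex with diameter $D>0$. The problem is
$$f^\star=f(x^\star)=\min_{x\in X}f(x),\qquad f=\frac1N\sum_{i=1}^Nf_i .$$
In each of $T$ rounds, agent $i$ evaluates $f_i$ at no more than two points and then sends a message to its current out-neighbors. The agents know $X,L,N,\tau$ and $T$. Local arithmetic is not charged.

**Assumption 1.** Each $f_i:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz for $|\cdot|$.

The oracle of [1] also queries outside $X$, and its moment bounds require this global condition.

**Assumption 2.** The communication matrices $P^t$ are doubly stochastic. Every product of $\tau$ consecutive ones has all entries at least $1/(2N)$.

The networks of [1] are $B$-strongly connected, with positive weights at least some $\zeta_0$. By [1, Lemma 2], they satisfy Assumption 2 with $\tau=O(BN^2\ln N/\zeta_0)$.

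**Definition 1.** A *mirror setup* consists of a norm $\|\cdot\|$ with unit ball $\mathcal B$, a point $x_0$ with $X-x_0\subset\mathcal B$, and a continuous function $\phi:\mathcal B\to[0,\Theta]$ that is $1$-strongly convex for $\|\cdot\|$, where $\Theta\ge1$. We write
$$\varkappa=w(\mathcal B)=\mathbb E\|Z\|_*,\qquad Q=\Theta\varkappa .$$

Since $\varkappa\ge\sqrt{2/\pi}\max_{v\in\mathcal B}|v|$, we have $\|g\|_*\le2\varkappa|g|$ and $D\le3Q$. The choice $\mathcal B=DB_2^n$ is always available and gives $Q\le D\sqrt n$. For $\mathcal B=RB_1^n$, the standard mirror map [23] gives $Q\le CR\ln^{3/2}(2n)$. Separate convexity of the Bregman divergence, assumed in [1], is not needed.

The network term is controlled by the Wills functional
$$\mathcal W(A)=(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-\operatorname{dist}(z,A)^2/2}\,dz .$$

**Definition 2.** For an integer $J\ge1$, a number $\beta>0$ is *$J$-admissible* if some compact convex set $Y$ satisfies
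$$X\subset Y+\beta B_2^n,\qquad \mathcal W(\sqrt J\,Y/\beta)\le e^J .$$

**Lemma 1.** (a) If $Y$ is compact and convex and $X\subset Y+\delta B_2^n$, then $\max\{\delta,w(Y)/\sqrt J\}$ is $J$-admissible. In particular, $D$ and $w(X)/\sqrt J$ are $J$-admissible.

(b) If $J\ge n\ln(1+T^2)$, then $\sqrt JD/T^2$ is $J$-admissible.

*Proof:* McMullen's inequality [21] states, in our normalization, that $\mathcal W(A)\le e^{w(A)}$ for compact convex $A$. This gives (a). For (b), take $Y=X$ and enclose it in a cube of side $D$. The functional $\mathcal W$ is monotone, and it equals $(1+s/\sqrt{2\pi})^n$ on a cube of side $s$. ∎

A standard rounding argument makes gossip exact. Put
$$\tau_*=\tau\lceil8\log_2(2nNT)\rceil .$$

**Lemma 2.** Suppose each agent holds a vector of integers of modulus at most $A=(2nNT)^6$. After $\tau_*$ gossip rounds, every agent can recover the exact average.

*Proof:* A product of $\tau$ consecutive matrices is the mean of $\mathbf 1\mathbf 1^\top/N$ and a doubly stochastic matrix. Hence a product of $j\tau$ matrices equals $(1-2^{-j})\mathbf 1\mathbf 1^\top/N+2^{-j}P'$, with $P'$ doubly stochastic. For $j=\tau_*/\tau$, the error in each entry is at most $2^{1-j}A<1/(2N)$. Rounding to $\mathbb Z/N$ removes it. ∎

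## III. The Algorithm and Preliminary Estimates

Put $F_i=f_i+L\operatorname{dist}(\cdot,X)$ and $F=\frac1N\sum_iF_i$. These functions are convex and $G$-Lipschitz with $G=2L$. Moreover,
$$F(x^\star)=f^\star,\qquad f(\Pi_Xu)\le F(u)\quad\text{for all }u. \tag{1}$$
The gradient-free oracle is
$$g_i(u)=\frac{F_i(u+\mu\xi)-F_i(u-\mu\xi)}{2\mu}\,\xi,\qquad \mu=\frac D{T\sqrt n},$$
where $\xi$ is drawn independently at each call, uniformly from the sphere of radius $\sqrt n$.

Let $c_0$ be the universal integer of Lemma 4 below, and put $J_{\max}=\lfloor T/(3c_0\tau_*)\rfloor$. Fix an integer $1\le J\le J_{\max}$ and a $J$-admissible $\beta\le D$, together with its set $Y$. Define
$$M=\Big\lfloor\frac T{3c_0J\tau_*}\Big\rfloor,\qquad S=M\tau_*,\qquad \Lambda=\ln(3J),$$
$$r=\frac{8\beta}{\sqrt J},\quad r'=4\sqrt{\frac\Theta J},\quad \rho=\frac{4G}{\sqrt J},\quad \lambda=\frac\rho r,\quad \alpha=\frac{r'\sqrt\Theta}{\Lambda G\varkappa\sqrt S}.$$

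The multipliers lie in $\mathcal H=\{y\in(\mathbb R^n)^N:\bar y=0\}$. The search region is
$$\mathcal Z=X\times\{y\in\mathcal H:|y|_N\le G\}.$$
The inner level works on translates of
$$\mathcal D=\mathcal V\times\{\eta\in\mathcal H:|\eta|_N\le\rho\},\qquad \mathcal V=\{v:|v|\le r,\ \|v\|\le r'\}.$$

For $z\in\mathbb R^n$ and $\zeta=(x,y)\in\mathcal Z$, let
$$V(z,\zeta)=J\Big[\min_{u\in Y}\frac{|z-u|^2+|x-u|^2}{2\beta^2}+\frac{\phi(x-x_0)}\Theta+\frac{|y|_N^2}{2G^2}\Big].$$
For a nonempty closed convex set $\mathcal C\subset\mathcal Z$, let $U_{\mathcal C}(z)=\min_{\zeta\in\mathcal C}V(z,\zeta)$, with minimizer $\zeta_{\mathcal C}(z)$. The *center* of $\mathcal C$ is $\mathbb E\zeta_{\mathcal C}(z)$, where $z$ has density proportional to $e^{-U_{\mathcal C}}$. It belongs to $\mathcal C$.

**Algorithm.** Start with $\mathcal C_1=\mathcal Z$. Epoch $k=1,2,\dots$ has four steps.

1. Let $\zeta^k=(x^k,y^k)$ be the center of $\mathcal C_k$. Set $\theta_i=e_i=0$ for all $i$.

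2. Repeat the following block $M$ times. In each of $\tau_*$ rounds, agent $i$ performs
$$v_i=\arg\min_{v\in\mathcal V}\Big\{\frac{r'^2}\alpha\phi(v/r')-\langle\theta_i,v\rangle+\frac\lambda2|v-e_i|^2\Big\}, \tag{2}$$
$$\theta_i\leftarrow\theta_i-\lambda(v_i-e_i)-\big(g_i(x^k+v_i)-y_i^k\big). \tag{3}$$
It rounds the block mean of its $v_i$ to a nearest point $m_i$ of the grid $\frac r{T^2\sqrt n}\mathbb Z^n$. The agents then compute $\bar m$ by Lemma 2 and set
$$e_i\leftarrow2(2\bar m-\bar e)-(2m_i-e_i). \tag{4}$$
They all know $\bar e$, because (4) replaces it by $2\bar m-\bar e$.

3. Let $b_i^k$ be the mean of $m_i-\bar m$ over the $M$ blocks. Each agent rounds the epoch mean of its oracle outputs to the grid $\frac G{T\sqrt n}\mathbb Z^n$. Let $a^k$ be the network average of these vectors. One more use of Lemma 2 gives all agents $a^k$ and the numbers $\langle b^k,b^j\rangle_N$ for $j\le k$.

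4. With $\ell_k(x,y)=\langle a^k,x\rangle+\langle b^k,y\rangle_N$, set
$$\mathcal C_{k+1}=\{\zeta\in\mathcal C_k:\ \ell_k(\zeta^k-\zeta)\ge\max_{\mathcal D}\ell_k\}.$$
Stop if $\ell_k=0$ or $\mathcal C_{k+1}=\emptyset$.

On stopping, choose a probability vector $\omega$ such that
$$\sum_k\omega_k\big[\ell_k(\zeta^k-\zeta)-\max_{\mathcal D}\ell_k\big]\le0\qquad\text{for all }\zeta\in\mathcal Z. \tag{5}$$
Every agent outputs $\hat x=\Pi_X\sum_k\omega_k(x^k+\tilde m^k)$, where $\tilde m^k$ is the mean of $\bar m$ over epoch $k$.

**Remark 1.** No agent needs the whole vector $y^k$. Projecting $y$ onto the span of $b^1,\dots,b^{k-1}$ preserves all cuts and does not increase $|y|_N$. Hence $y^k$ lies in this span. Its coefficients, the point $x^k$, the stopping test and $\omega$ are all computable from the $a^j$ and the Gram matrix of the $b^j$. The agents compute them by the same deterministic rule, and agent $i$ forms $y_i^k$ from its own $b_i^j$.

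Lemma 2 applies in Steps 2 and 3. In units of their grids, the entries of $m_i$, the rounded oracle means and the products $\langle b_i^k,b_i^j\rangle$ are integers bounded by $2\sqrt nT^2$, $2n^{3/2}T$ and $16nN^2T^6$, respectively. A message contains $O(n+J)$ numbers.

The following properties of the oracle are standard; compare [5].

**Lemma 3.** For fixed $u,d\in\mathbb R^n$ and $q\ge2$, we have $|g_i(u)|\le nG$ and
$$\langle\mathbb Eg_i(u),u-x^\star\rangle\ge F_i(u)-F_i(x^\star)-GD/T,$$
$$\big(\mathbb E\|g_i(u)\|_*^q\big)^{1/q}\le CqG\varkappa,\qquad \big(\mathbb E|\langle g_i(u),d\rangle|^q\big)^{1/q}\le CqG|d|.$$

*Proof:* The first bound is immediate. By the divergence theorem, $\mathbb Eg_i$ is the gradient of the average of $F_i$ over balls of radius $D/T$. That average is convex and lies between $F_i$ and $F_i+GD/T$, which gives the second bound.

The difference quotient is an odd $G$-Lipschitz function of $\xi$. By concentration on the sphere [24], its $L_{2q}$ norm is at most $C\sqrt qG$. Likewise, the $L_{2q}$ norm of $\langle\xi,d\rangle$ is at most $C\sqrt q|d|$. The function $\|\xi\|_*$ is $2\varkappa$-Lipschitz and has mean $\varkappa\sqrt n/\mathbb E|Z|\le2\varkappa$, so its $L_{2q}$ norm is at most $C\sqrt q\varkappa$. The Cauchy–Schwarz inequality finishes the proof. ∎

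The next lemma is the geometric core of the method.

**Lemma 4.** There is a universal integer $c_0$ such that, whatever the functionals $\ell_k$ are, the algorithm stops within $c_0J$ epochs and weights satisfying (5) exist.

*Proof:* The set $\mathcal D$ is the ball of radius $4$ for the norm
$$\|(v,\eta)\|_\diamond=\sqrt J\max\Big\{\frac{|v|}{2\beta},\frac{\|v\|}{\sqrt\Theta},\frac{|\eta|_N}G\Big\}.$$
The function $V$ is jointly convex. For fixed $z$, it is $1$-strongly convex in $\zeta$ for $\|\cdot\|_\diamond$. For its first term this follows from $|u|^2+|v-u|^2\ge|v|^2/2$, and for the other two it is immediate. Thus
$$V(z,\zeta)\ge U_{\mathcal C}(z)+\tfrac12\|\zeta-\zeta_{\mathcal C}(z)\|_\diamond^2\qquad\text{for }\zeta\in\mathcal C. \tag{6}$$

*Range of the potential.* Define
$$I(\mathcal C)=\Big(\frac J{2\pi\beta^2}\Big)^{n/2}\int e^{-U_{\mathcal C}(z)}\,dz .$$
Since $V\ge J\operatorname{dist}(z,Y)^2/(2\beta^2)$, admissibility gives $I(\mathcal C)\le e^J$. Given $(x,y)\in\mathcal C$, choose $u\in Y$ with $|x-u|\le\beta$. Then $U_{\mathcal C}(z)\le J|z-u|^2/(2\beta^2)+2J$. Every nonempty $\mathcal C$ therefore satisfies
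$$e^{-2J}\le I(\mathcal C)\le e^J. \tag{7}$$

*A balance property of the center.* Let $\mathcal C=\mathcal C_k$, and rescale $\ell_k\ne0$ to a functional $\ell$ with $\max_{\mathcal D}\ell=4$. Then $|\ell(\cdot)|\le\|\cdot\|_\diamond$. Under the density proportional to $e^{-U_{\mathcal C}}$, the bounded variable $\Delta(z)=\ell(\zeta_{\mathcal C}(z)-\zeta^k)$ has mean zero. We claim that
$$\mathbb P(\Delta\ge-2)\ge c. \tag{8}$$

The law of $\Delta$ need not be log-concave, so we compare it with one that is. The function
$$U(z,t)=\min_{\zeta\in\mathcal C}\Big\{V(z,\zeta)+\tfrac12\big(t-\ell(\zeta-\zeta^k)\big)^2\Big\}$$
is jointly convex. Using (6) for the lower bound and $\zeta=\zeta_{\mathcal C}(z)$ for the upper bound, we get
$$\tfrac14(t-\Delta(z))^2\le U(z,t)-U_{\mathcal C}(z)\le\tfrac12(t-\Delta(z))^2.$$
Marginals of log-concave functions are log-concave by Prékopa's theorem [24]. Hence $h(t)=\int e^{-U(z,t)}dz\big/\int e^{-U_{\mathcal C}(z)}dz$ is log-concave, and
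$$\mathbb Ee^{-(t-\Delta)^2/2}\le h(t)\le\mathbb Ee^{-(t-\Delta)^2/4}.$$
Integration in $t$ gives
$$\int h\ge\sqrt{2\pi},\qquad \int t^2h\ge\sqrt{2\pi}\,\mathbb E\Delta^2,\qquad \int|t|h\le2\sqrt\pi\,\big(\mathbb E|\Delta|+\sqrt2\big).$$
Borell's moment comparison [24] states that $\int t^2h\int h\le C(\int|t|h)^2$ for every integrable log-concave $h$. Therefore $\mathbb E\Delta^2\le C(1+\mathbb E|\Delta|)^2$.

If $\mathbb E|\Delta|\le1$, Markov's inequality gives (8). Otherwise, since $\mathbb E\Delta_+=\mathbb E|\Delta|/2$, the Cauchy–Schwarz inequality gives $\mathbb P(\Delta>0)\ge(\mathbb E|\Delta|)^2/(4\mathbb E\Delta^2)\ge c$.

*Effect of a cut.* If $\Delta(z)\ge-2$ and $\zeta\in\mathcal C_{k+1}$, then $\ell(\zeta_{\mathcal C}(z)-\zeta)\ge2$. By (6), $U_{\mathcal C_{k+1}}(z)\ge U_{\mathcal C_k}(z)+2$ for such $z$. For all other $z$, the minimum cannot decrease. Hence
$$I(\mathcal C_{k+1})\le\big(1-c(1-e^{-2})\big)I(\mathcal C_k).$$
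By (7), the algorithm stops within $c_0J$ epochs.

At that time, for each $\zeta\in\mathcal Z$, at least one bracket in (5) is nonpositive. The brackets are affine and $\mathcal Z$ is compact and convex, so the minimax theorem supplies $\omega$. ∎

An epoch takes $(2M+1)\tau_*\le3M\tau_*$ rounds, so the algorithm ends within $T$ rounds.

We close this section with an inner product estimate for one epoch. Index its query rounds by $t=1,\dots,S$. Write $u_{it}=x^k+v_{it}$, and let $g_{it}$ be the oracle output at this point. Let $\operatorname{avg}$ denote the mean over $i$ and $t$. For $(x,y)\in\mathbb R^n\times\mathcal H$, put
$$H_k(x,y)=\operatorname{avg}\langle g_{it}-y_i,\,u_{it}-x\rangle .$$
This function is affine because $\bar y=0$.

**Theorem 1.** For every realization of the oracle outputs,
$$\max_{\zeta^k+\mathcal D}H_k\le E_k:=\frac{r'^2\Theta}{\alpha S}+\frac\alpha2\operatorname{avg}\|g_{it}-y_i^k\|_*^2+\frac{11r\rho}M .$$

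*Proof:* Let $\psi(\theta)=\max_{v\in\mathcal V}\{\langle\theta,v\rangle-r'^2\phi(v/r')/\alpha\}$. This function is convex and $\alpha$-smooth for $\|\cdot\|_*$. Put $d_{it}=g_{it}-y_i^k$ and $\theta'=\theta_{it}-\lambda(v_{it}-e_{it})$.

The optimality condition of (2) says that $v_{it}=\nabla\psi(\theta')$. Apply convexity between $\theta_{it}$ and $\theta'$, and smoothness between $\theta'$ and $\theta_{i,t+1}=\theta'-d_{it}$. This gives
$$\psi(\theta_{i,t+1})\le\psi(\theta_{it})-\langle d_{it}+\lambda(v_{it}-e_{it}),v_{it}\rangle+\frac\alpha2\|d_{it}\|_*^2 .$$
Fix $(v,\eta)\in\mathcal D$. Sum over $t$, and use $\psi(0)\le0$ and $\psi(\theta)\ge\langle\theta,v\rangle-r'^2\Theta/\alpha$. After averaging over the agents,
$$H_k(x^k+v,y^k+\eta)\le\frac{r'^2\Theta}{\alpha S}+\frac\alpha2\operatorname{avg}\|d_{it}\|_*^2+\lambda\operatorname{avg}\Big\langle v_{it}-v,\ e_{it}-v_{it}-\frac{\eta_i}\lambda\Big\rangle. \tag{9}$$

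Within a block, $e=(e_i)$ is constant and $\Gamma(u)=\lambda\langle u-v,e-u-\eta/\lambda\rangle_N$ is concave. By Jensen's inequality, the iterates in the last term of (9) may be replaced by their block means.

Each block mean is within $r/T^2$ of $m=(m_i)$, and $|m|_N\le2r$. The map $\mathcal Ru=2\bar u-u$ is an isometry, and (4) reads $e^+=\mathcal R(2m-e)$. Hence $|e|_N\le4Mr$ throughout the epoch. It follows that $\Gamma$ is $10M\rho$-Lipschitz on $\{|u|_N\le2r\}$. Replacing the block mean by $m$ therefore costs at most $10M\rho r/T^2\le10r\rho/M$.

Put $e^*=v+\eta/\lambda=\mathcal R(v-\eta/\lambda)$. Polarization gives
$$\Gamma(m)=\frac\lambda4\Big(|e-e^*|_N^2-|2m-e-(v-\eta/\lambda)|_N^2\Big)=\frac\lambda4\Big(|e-e^*|_N^2-|e^+-e^*|_N^2\Big).$$
This telescopes over the $M$ blocks, starting from $e=0$. Since $|e^*|_N^2\le2r^2$, its mean is at most $r\rho/(2M)$. Substituting into (9) proves the claim. ∎

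## IV. Convergence Rates of the Algorithm

### A. Arbitrary compact convex constraints

**Theorem 2.** Let Assumptions 1 and 2 hold. For every mirror setup, every integer $1\le J\le J_{\max}$ and every $J$-admissible $\beta\le D$, the common output of the agents satisfies
$$\mathbb Ef(\hat x)-f^\star\le CL\Big(\frac{Q\Lambda}{\sqrt T}+D\Lambda^{3/2}\sqrt{\frac J{NT}}+\beta\,\frac{\tau_*}T\Big),\qquad\Lambda=\ln(3J). \tag{10}$$

*Proof:* On an increment $(v,\eta)\in\mathbb R^n\times\mathcal H$, the linear part of $H_k$ differs from $-\ell_k$ by at most the rounding error $G|v|/T+r|\eta|_N/T^2$. Let $d^k$ maximize $\ell_k$ on the symmetric set $\mathcal D$. Since $r\le8D$ and $\rho\le4G$, every $\zeta\in\mathcal Z$ satisfies
$$H_k(\zeta)\le H_k(\zeta^k-d^k)+\ell_k(\zeta^k-\zeta)-\max_{\mathcal D}\ell_k+CGD/T .$$
Theorem 1 and (5) then give
$$\sum_k\omega_kH_k(\zeta)\le\max_kE_k+CGD/T\qquad\text{for all }\zeta\in\mathcal Z. \tag{11}$$

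Next we bound the left side from below. Let $u_i^k$ be the mean of $u_{it}$ over epoch $k$. With $\mathbb E_t$ denoting expectation given the past, put
$$\Xi_k=\operatorname{avg}\langle g_{it}-\mathbb E_tg_{it},\,u_{it}-x^\star\rangle .$$
By Lemma 3 and convexity,
$$H_k(x^\star,y)\ge\frac1N\sum_iF_i(u_i^k)-f^\star-\langle y,u^k\rangle_N-|\Xi_k|-GD/T .$$
Let $u=\sum_k\omega_ku^k$. Choose $y=-G(u-\bar u)/|u-\bar u|_N$, or $y=0$ if $u=\bar u$. Then
$$\frac1N\sum_iF_i(u_i)-\langle y,u\rangle_N=\frac1N\sum_iF_i(u_i)+G|u-\bar u|_N\ge F(\bar u).$$
Before projection, the output is within $r/T^2$ of $\bar u$. Convexity, (1) and (11) therefore yield
$$f(\hat x)-f^\star\le\max_kE_k+\max_k|\Xi_k|+CGD/T. \tag{12}$$
This inequality holds pathwise, so the dependence of $\omega$ on the noise causes no difficulty.

Take $q=2\Lambda$, and set $E_k=\Xi_k=0$ for epochs that are not run. The expected maximum of $c_0J$ variables is at most $(c_0J)^{1/q}\le C$ times their largest $L_q$ norm. By Lemma 3 and $\frac1N\sum_i\|y_i^k\|_*^2\le4\varkappa^2G^2$,
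$$\mathbb E\max_kE_k\le\frac{r'^2\Theta}{\alpha S}+C\alpha\Lambda^2G^2\varkappa^2+\frac{11r\rho}M\le CG\Big(\frac{Q\Lambda}{\sqrt{JS}}+\frac\beta{JM}\Big).$$

Each $\Xi_k$ is the mean of $NS$ martingale differences. Their $L_q$ norms are at most $CqGD$, by Lemma 3 and $|u_{it}-x^\star|\le9D$. Martingale differences satisfy $\|\sum_j\delta_j\|_{L_q}^2\le(q-1)\sum_j\|\delta_j\|_{L_q}^2$ for $q\ge2$ [25]. Hence
$$\mathbb E\max_k|\Xi_k|\le C\Lambda^{3/2}GD/\sqrt{NS}.$$
Finally, $JS\ge cT$, $JM\ge cT/\tau_*$ and $D\le3Q$. Inserting these bounds into (12) proves (10). ∎

With the Euclidean setup, $J=1$ and $\beta=D$, the bound is $CLD(\sqrt{n/T}+\tau_*/T)$. Larger values of $J$ reduce the network term.

**Corollary 1.** On every compact convex $X$ and for every $T\ge1$, the agents can achieve
$$\mathbb Ef(\hat x)-f^\star=\tilde O\Big(LD\sqrt{\frac nT}+L\min\Big\{D\frac\tau T,\ w(X)\Big(\frac\tau T\Big)^{3/2}\Big\}\Big),$$
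using messages of $\tilde O(n)$ numbers.

*Proof:* If $J_{\max}=0$, any point of $X$ suffices, because $w(X)\ge D/\sqrt{2\pi}$. Otherwise use the Euclidean setup and $J=\min\{J_{\max},\lceil n\ln(1+T^2)\rceil\}$. The first two terms of (10) are then $\tilde O(LD\sqrt{n/T})$.

If $J=J_{\max}$, take $\beta=\min\{D,w(X)/\sqrt J\}$. If $J<J_{\max}$, Lemma 1(b) gives $\beta\le DT^{-3/2}$, and the third term is absorbed by the first. ∎

**Remark 2.** The proof uses the number of query rounds in a block only through $S$. If communication is counted separately, as in [9]–[14], one may take $M=1$ and $J\asymp1+(Lw(X)/\epsilon)^{2/3}$, and lengthen the query phases. Accuracy $\epsilon\le LD$ then costs $\tilde O(\tau(Lw(X)/\epsilon)^{2/3})$ communication rounds.

### B. The simplex and $\ell_p$ balls

On these domains, a non-Euclidean mirror setup removes the polynomial dependence on $n$.

**Theorem 3.** Let Assumptions 1 and 2 hold. Let $X=B_p^n$ with $1\le p<2$, or let $X$ be the probability simplex and $p=1$. Put $\nu=1/p-1/2$.

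(a) If $\tau=\tilde O(N^2)$ or $p\ge2/\sqrt3$, then for all $n$ and $T$ the agents can achieve
$$\mathbb Ef(\hat x)-f^\star=\tilde O\big(LT^{-\nu}+L(\tau/T)^{1+\nu}\big).$$

(b) For $p=1$ and arbitrary $\tau$, they can achieve
$$\mathbb Ef(\hat x)-f^\star=\tilde O\big(LT^{-1/2}+L(\tau/T)^{3/2}+L\tau^{1/2}N^{-1/4}T^{-3/4}\big).$$

*Proof:* The case $J_{\max}=0$ is again trivial. Keep the $j$ largest coordinates of $x\in B_p^n$ in modulus. By Hölder's inequality, the kept part has $\ell_1$ norm at most $j^{1/2-\nu}$. The other coordinates have modulus at most $j^{-1/p}$, so the remainder has Euclidean norm at most $j^{-\nu}$.

Taking $j=T$, we may replace $X$ by $X\cap T^{1/2-\nu}B_1^n$ at a cost of at most $LT^{-\nu}$. For $p=1$ this does not change $X$. The $\ell_1$ setup now has $Q=\tilde O(T^{1/2-\nu})$. Taking $j=J$ and $Y=J^{1/2-\nu}B_1^n$ in Lemma 1(a) gives $\beta=\tilde O(J^{-\nu})$. By Theorem 2, the error is
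$$L\cdot\tilde O\Big(T^{-\nu}+\sqrt{\frac J{NT}}+J^{-\nu}\frac\tau T\Big). \tag{13}$$

For (a), choose $J=\min\{J_{\max},\lceil NT^{1-2\nu}\rceil\}$. The middle term is $O(T^{-\nu})$. If $J=J_{\max}$, the last term is $\tilde O((\tau/T)^{1+\nu})$, as required.

Otherwise $\tau\le T/J\le T^{2\nu}/N$, and the last term is at most
$$T^{-\nu}\cdot\frac\tau{N^\nu T^{1-2\nu^2}} .$$
If $p\ge2/\sqrt3$, then $2\nu\le1-2\nu^2$, so the fraction is at most $1$. If $\tau=\tilde O(N^2)$, take the geometric mean of the bounds $T^{2\nu}/N$ and $\tilde O(N^2)$, with weights $(2-\nu)/3$ and $(1+\nu)/3$. This gives $\tau=\tilde O(N^\nu T^{2\nu(2-\nu)/3})$. Since $2\nu(2-\nu)/3\le1-2\nu^2$ for $0\le\nu\le1/2$, the fraction is $\tilde O(1)$.

For (b), use $J=\min\{J_{\max},\lceil\tau\sqrt{N/T}\rceil\}$ in (13). ∎

**Remark 3.** The simplex is the test domain of [1]. When $\tau=\tilde O(N^2)$, Theorem 3 reaches the single-agent rate $\tilde O(L/\sqrt T)$ there after $\tau^{3/2}$ rounds. A network term $\tau/T$ would require $\tau^2$ rounds.

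## V. Lower Bounds

Consider the network with $P^t=\mathbf 1\mathbf 1^\top/N$ when $\tau$ divides $t$, and with no links between distinct agents at other times. It satisfies Assumption 2 and the network assumption of [1]. The first construction below adapts the split chains of [26], [27], hiding their links in random coordinates.

**Theorem 4.** Let $X$ and $\nu$ be as in Theorem 3. Let $T\ge\tau$, $k=\lceil T/\tau\rceil+1$ and $n\ge2000NTk^5$. On this network, every randomized algorithm, with arbitrary messages and query points, has an instance satisfying Assumption 1 on which the output $\hat x$ of agent 1 obeys
$$\mathbb Ef(\hat x)-f^\star\ge cL\big((NT)^{-\nu}+(\tau/T)^{1+\nu}\big).$$

*Proof:* We give a random instance for each term. We may then fix the seed of the algorithm.

*The network term.* Let $\pi(1),\dots,\pi(k)$ be distinct uniformly random coordinates. Put $s=k^{-1/p}$ and $\delta=s/(8k)$. Define
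$$h_1(x)=(s-x_{\pi(1)}-2\delta)_+,\qquad h_j(x)=(x_{\pi(j-1)}-x_{\pi(j)}-2\delta)_+\quad(2\le j\le k),$$
$$f_i(x)=\frac L3\max\Big\{\frac1{\sqrt k}\sum_{j\equiv i\ (\mathrm{mod}\ 2)}h_j(x),\ \ 3|x|-3\Big\}.$$
Terms of equal parity use disjoint coordinates. Hence the first entry of the maximum is $1$-Lipschitz, and it is at most $1$ at the origin. So $f_i$ is convex and $L$-Lipschitz, and it equals $L(|x|-1)$ when $|x|\ge2$.

The point with value $s$ on the $k$ chosen coordinates and zero elsewhere belongs to $X$. It shows that $f^\star=0$. If $|x_{\pi(k)}|\le\delta$, then $\sum_jh_j(x)\ge s-(2k+1)\delta\ge s/2$. Each parity class contains at least $N/3$ agents, so in this case
$$f(x)\ge\frac{Ls}{18\sqrt k}=\frac L{18}k^{-1-\nu}. \tag{14}$$

Divide time into $k-1$ phases of at most $\tau$ rounds, with communication only at their ends. Consider an auxiliary run in which the terms $h_j$ with $j>m$ are omitted during phase $m$. During that phase:

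- An agent with the parity of $m$ makes queries that depend only on $\pi(1),\dots,\pi(m)$. Its omitted terms involve only $\pi(m+1),\dots,\pi(k)$.
- Any other agent makes queries that depend only on $\pi(1),\dots,\pi(m-1)$. Its omitted terms involve only $\pi(m),\dots,\pi(k)$.

The output of this run depends only on $\pi(1),\dots,\pi(k-1)$.

A point with $|x|<2$ has at most $4/\delta^2\le256k^4$ coordinates larger than $\delta$ in modulus. Conditionally on the indices that determine such a query or output, each later index is uniform on at least $n-k$ coordinates. The probability that some later index hits a large coordinate of one of these points is therefore at most
$$(2NT+1)\cdot k\cdot\frac{256k^4}{n-k}\le\frac12 .$$
Outside this event, the omitted terms affect no answer. The true run then coincides with the auxiliary run, and (14) holds at the output. Since $k\le3T/\tau$, the expected error is at least $cL(\tau/T)^{1+\nu}$.

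*The evaluation term.* Let $d=4NT$, and let $v$ be uniform on the sphere of radius $d^{-\nu}$ in $\mathbb R^d$. Then $v\in B_p^d$. For a ball, let $A$ be the projection onto the first $d$ coordinates. For the simplex, let $(Ax)_j=x_j-x_{d+j}$. In both cases $v\in AX$.

Give every agent the function $L|Ax-v|/\sqrt2$. Since $|v|$ is known, an evaluation reveals only one linear measurement of $v$. We may assume that the agents make exactly $d/2$ measurements in adaptively chosen orthonormal directions.

Let $v_\perp$ be the unmeasured component of $v$. By rotation invariance, it is conditionally symmetric and $\mathbb E|v_\perp|^2=|v|^2/2$. Hence
$$\mathbb E|A\hat x-v|\ge\mathbb E|v_\perp|\ge\mathbb E|v_\perp|^2/|v|=d^{-\nu}/2 .$$
The larger of the two lower bounds is at least half their sum. ∎

**Remark 4.** In the dimensions covered by Theorem 4, and for the worst network with mixing time $\tau$, Theorems 3 and 4 match up to logarithms in the following cases.

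- For fixed $N$ and $2/\sqrt3\le p<2$, the minimax error is $L(T^{-\nu}+(\tau/T)^{1+\nu})$ for all $T\ge\tau$.
- On the simplex, for every $N\ge2$, it is $L(\tau/T)^{3/2}$ when $\tau\le T\le\min\{\tau^{3/2},N^{1/3}\tau^{4/3}\}$.
- On the simplex, for fixed $N$, it is $L/\sqrt T$ when $T\ge\tau^2$.

## VI. Conclusions and Discussions

In the setting of [1], the geometry of the constraint set reduces the cost of communication as well as the cost of function evaluation. Cutting jointly in the decisions and the multipliers gives the network term $w(X)(\tau/T)^{3/2}$ on every compact convex domain. The exponent is optimal on the high-dimensional simplex.

Several questions remain open. For fixed $N$, our bounds on the simplex do not match when $\tau^{4/3}\ll T\ll\tau^2$. The loss in the upper bound comes from $\max_k|\Xi_k|$ in (12). The evaluation term of our upper bound does not improve with $N$, whereas the lower bound leaves room for such an improvement. Optimality is claimed only in high dimension, since linear convergence is possible when $n$ is fixed [28]. Finally, each center is an integral against a log-concave density, and we have not bounded the arithmetic cost of computing it.
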